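\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tN}{\widetilde N}
\newcommand{\tM}{\widetilde M}
\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
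\newcommand{\tm}{\widetilde m}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Heavy-Tailed Gradient Noise in SGD under Overparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent High-probability analyses of stochastic gradient descent (SGD) assume a tail condition on the gradient noise given the current iterate. The standard explanations of heavy tails concern a different object, the stationary law of the iterates. We prove that in overparameterized models, sampling with replacement makes the conditional noise itself heavy-tailed. For every least-squares problem with $n$ examples whose normalized Gram matrix is bounded below, a fixed moment of the standardized noise of constant-step SGD is polynomially large in $n$ at most steps. The same holds for continuously differentiable nonlinear models near interpolation. For isotropic data in dimension $d$ proportional to $n$, we determine the tail of the limiting noise law, uniformly over training time. If $d<n$, the noise is sub-Weibull. If $d>n$, a constant step size produces a power law, whose index exceeds two and tends to two as $d/n$ grows. If $d>n$ and the step size decays as $t^{-a}$ with $0<a<1$, the noise is $\beta$-heavy-tailed with critical exponent exactly $\beta=1/(1-a)$. In particular, $1/\sqrt t$ decay gives a tail of lognormal type.
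\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) replaces the gradient of the empirical risk by the gradient at one sampled example. Given the training set and the current iterate, the resulting noise is uniform over $n$ vectors, and high-probability guarantees start from an assumption on the tail of this conditional law. The assumptions in use range from sub-Gaussian and sub-Weibull conditions \citep{li2022,madden2024} to finitely many moments \citep{zhang2020}. \citet{tong2026} analyze SGD in the intermediate class of $\beta$-heavy tails \citep{chamakh2021}, which contains the lognormal law. They end with questions that come before any such guarantee. When does a given tail model apply? How does the Orlicz scale of the noise depend on the sample size and the training time? Can the update rule itself change the tail?

The existing theory of heavy tails in SGD does not answer these questions. It shows that occasional expansive updates give the stationary law of the \emph{iterates} a power-law tail \citep{gurbuzbalaban2021,hodgkinson2021}. In Gaussian linear regression, its main example, the noise \emph{given} the iterate is still sub-exponential.

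We identify a mechanism that acts on the conditional law and needs neither heavy-tailed data nor expansive updates. It is easiest to see for least squares with orthonormal features and step size $\eta$. Each draw of an example multiplies its residual by $1-\eta$ and leaves the other residuals unchanged. After $t$ epochs the number of draws is approximately Poisson with mean $t$, so the residuals spread over more and more orders of magnitude. For general features, each update changes all residuals, and this mixing competes with the spreading. Overparameterization decides the outcome. When the features are linearly independent, each residual has a part that updates at other examples cannot remove. A fraction $e^{-s}$ of the examples is not drawn for $s$ epochs. These examples keep that part while the training loss falls exponentially in $s$, and the two exponentials combine into a power law.

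\paragraph{Contributions.} We prove the following results for SGD with replacement and the squared loss.
\begin{itemize}
\item For arbitrary data whose normalized Gram matrix is bounded below, the standardized noise has a fixed moment of size at least $n^{c\delta}$ at all but a fraction $\delta$ of the steps (Theorem~\ref{thm:universal}). Its sub-Gaussian, sub-Weibull and $\beta$-heavy-tailed norms are therefore all polynomially large. The result holds over arbitrarily long runs and extends to nonlinear models (Corollary~\ref{cor:nonlinear}).
\item For isotropic data with $n/d\to\phi$ and a constant step size, there is a transition at the interpolation threshold. The limiting noise is sub-Weibull for $\phi>1$ and has tail $x^{-\alpha+o(1)}$ for $\phi<1$. The index satisfies $\alpha>2$, is of order $1/\eta$ for small $\eta$, and tends to $2$ as $\phi\to0$ (Theorem~\ref{thm:constant}).
\item For $\phi<1$, the learning-rate schedule selects the tail class. Decay $t^{-a}$ gives the tail $\exp(-\Theta(\log^{1/(1-a)}x))$, and decay $1/t$ gives a sub-Weibull tail (Theorem~\ref{thm:decay}). Every $\beta>1$ is thus generated by a standard schedule.
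\end{itemize}

\paragraph{Organization.} After the related work, Section~\ref{sec:setup} defines the standardized noise. Section~\ref{sec:universal} treats arbitrary data, and Sections~\ref{sec:limit}--\ref{sec:decay} treat the isotropic model. The appendices contain the proofs.

\subsection{Related Work}

\paragraph{Heavy tails in SGD.}
\citet{simsekli2019} propose an infinite-variance stable model for gradient noise, while \citet{xie2023} find no power law in minibatch noise. The power law obtained here concerns single examples and has finite variance. \citet{gurbuzbalaban2021} and \citet{hodgkinson2021} derive heavy stationary laws from the theory of random recursions \citep{kesten1973}. \citet{pavasovic2023} transfer those laws approximately to finite datasets, through the Wasserstein distance between the empirical and population distributions. In our least-squares setting that mechanism is absent, because the distance to the solution set never increases.

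\paragraph{High-dimensional dynamics.}
\citet{paquette2021} derive a Volterra equation for the training loss of multi-pass SGD on random least squares, together with its decay rate. Equation~\eqref{eq:volterra} and the rate \eqref{eq:gamma} below are theirs, in our normalization. \citet{fan2026} prove a Poisson-driven mean-field limit over finite horizons for a much larger class of models, and leave its general long-time behavior open. Theorem~\ref{thm:limit} is an explicit form of such a limit for least squares, and we include a direct proof. Our contribution in this model is the analysis of tails over unbounded time.

\paragraph{Randomized solvers and intermittency.}
The mean-square contraction we use is that of the randomized Kaczmarz method \citep{strohmer2009}. \citet{coleman2026} uses concentration of the residual to sharpen bounds for residual-weighted sampling and measures this concentration numerically. Our first proof relies on the classical leave-one-out residual \citep{allen1974}; leave-one-out trajectories also appear in risk bounds for multi-pass SGD \citep{lin2025}. Competition between multiplicative noise and mixing is familiar from the parabolic Anderson model \citep{carmona1994} and from the mean-field model of \citet{bouchaud2000}. To identify the tail index we combine a restart argument with a localization estimate, a strategy used for directed polymers by \citet{junk2025}.

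\section{Problem Setup}
\label{sec:setup}

\subsection{Notation}

The symbol $\|\cdot\|$ denotes a Hilbert or operator norm. For a random element $X$ we put $\|X\|_p:=(\EE\|X\|^p)^{1/p}$, and for $r\in\RR^n$ we put $|r|_p:=(n^{-1}\sum_i|r_i|^p)^{1/p}$. The letters $c,C$ denote positive constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants.

The model outputs $f_i(\bw)$ on example $i\in[n]$, where $f_i:\RR^d\to\RR$ is continuously differentiable. The residuals, losses and empirical risk are
\[
r_i(\bw):=f_i(\bw)-y_i,\qquad \ell_i:=\tfrac12r_i^2,\qquad \cL_S:=\frac1n\sum_{i\in[n]}\ell_i .
\]
The model is \emph{linear} if $f_i(\bw)=\inner{\bx_i}{\bw}$. SGD draws independent uniform indices $j_0,j_1,\ldots\in[n]$ and sets
\[
\bw_{k+1}=\bw_k-\eta_k\nabla\ell_{j_k}(\bw_k).
\]
We count steps by $k$ and epochs by $t=k/n$. The Gram matrix $\Gamma(\bw)$ has entries $\inner{\nabla f_i(\bw)}{\nabla f_j(\bw)}$. For $\lambda\in(0,1]$, let $\cG_\lambda$ be the set of symmetric $n\times n$ matrices with
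\[
\Gamma\succeq\lambda I,\qquad \max_i\Gamma_{ii}\le1 .
\]
The second condition is a normalization. The first forces $d\ge n$ and is our quantitative form of overparameterization. For wide networks with high-dimensional inputs, bounds of this kind at initialization are given by \citet{montanari2022}. No condition is imposed on the largest eigenvalue.

\subsection{The Standardized Gradient Noise}

\begin{definition}
Fix $\bw$ and let $j$ be uniform on $[n]$. Put $\epsilon(\bw):=\nabla\ell_j(\bw)-\nabla\cL_S(\bw)$ and $\sigma(\bw)^2:=\EE_j\|\epsilon(\bw)\|^2$. When $\sigma(\bw)>0$, the \emph{standardized noise} and its moments are
\[
Z(\bw):=\frac{\|\epsilon(\bw)\|}{\sigma(\bw)},\qquad \kappa_p(\bw):=\big(\EE_jZ(\bw)^p\big)^{1/p}.
\]
\end{definition}

The law of $Z(\bw_k)$ always means its law over $j$ alone, with the data and the past trajectory held fixed. For a Young function $\Psi$, the Orlicz norm is $\|Z\|_\Psi:=\inf\{K>0:\EE\Psi(Z/K)\le1\}$. The $\beta$-heavy-tailed class corresponds to $\Psi_\beta(x):=\exp(\log^\beta(1+x))-1$ with $\beta>1$.

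\begin{remark}[Scale and shape]
\citet{tong2026} bound the conditional Orlicz norm of the noise by a fixed $K$. Our results do not contradict that assumption. In an interpolating linear model the noise tends to zero, so $K$ can be fixed from the initial error. Such a bound says nothing about the shape of the law at later times. The quantity $\|Z(\bw_k)\|_\Psi$ is the smallest valid scale at step $k$ divided by the current standard deviation, and it does describe that shape.
\end{remark}

\section{Main Results}

\subsection{Heavy Tails along the SGD Trajectory}
\label{sec:universal}

The first theorem makes no distributional assumption on the data.

\begin{theorem}
\label{thm:universal}
Let $\eta\in(0,1)$, $\lambda\in(0,1]$ and $p>2/(\eta(2-\eta)\lambda)$. There is $C=C(\eta,\lambda,p)$ with the following property. Consider a linear model with $n\ge3$, Gram matrix in $\cG_\lambda$ and arbitrary labels. Run SGD with $\eta_k=\eta$ from any $\bw_0$ with $\cL_S(\bw_0)>0$. Then, for all $T\ge n\log n$ and $R\ge\log^3n$,
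\[
\frac1T\sum_{k<T}\PP\big(\kappa_p(\bw_k)\le R\big)\le C\,\frac{\log R}{\log n}.
\]
\end{theorem}

Fix $\delta>0$ and let $n$ be large. Taking $R=n^{\delta/C}$ shows that $\kappa_p(\bw_k)>n^{\delta/C}$ at all but an expected fraction $\delta$ of the steps. If $x^p\lesssim1+\Psi(x)$, then $\kappa_p\lesssim\|Z\|_\Psi$. The same lower bound therefore holds, up to a constant, for every sub-Weibull norm and every $\Psi_\beta$ norm. Since $\bw_0$ is arbitrary, the conclusion applies to every window of at least $n\log n$ steps.

The uniformity over Gram matrices allows us to pass to nonlinear models, including neural networks with smooth activations.

\begin{corollary}
\label{cor:nonlinear}
Let $\eta,\lambda,p,n,R$ be as in Theorem~\ref{thm:universal}, and let the $f_i$ be any continuously differentiable functions. Consider the event that $\bw_k$ converges, that $\cL_S(\bw_k)>0$ for all $k$, and that $\Gamma(\bw_k)\in\cG_\lambda$ for all large $k$. Almost surely on this event,
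\[
\limsup_{T\to\infty}\frac1T\#\{k<T:\kappa_p(\bw_k)\le R\}\le C(\eta,\lambda,p)\,\frac{\log R}{\log n}.
\]
\end{corollary}

\subsection{The Limit Law for Isotropic Data}
\label{sec:limit}

To obtain matching upper and lower bounds we turn to a model in which all features have the same norm and the initial residuals are Gaussian.

\begin{assumption}
\label{asm:iso}
The model is linear, the $\bx_i$ are independent and uniform on the unit sphere of $\RR^d$, and $y_i=\inner{\bx_i}{\bw^\star}$ for an independent $\bw^\star\sim\mathcal N(0,I_d)$. We take $\bw_0=\bm0$ and let $n,d\to\infty$ with $n/d\to\phi\in(0,\infty)\setminus\{1\}$. The step sizes are $\eta_k=\eta(k/n)$, where $\eta(t)=\eta(0)(1+t)^{-a}$, $\eta(0)\in(0,1)$ and $a\in[0,1]$.
\end{assumption}

Put $\Sigma(s,t):=\int_s^t\eta(u)\,du$, $\Sigma_t:=\Sigma(0,t)$ and $\xi_\pm:=(1\pm\sqrt\phi)^2$. The Marchenko--Pastur law $\mu$ and its size-biased version $\nu$ are
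\[
\mu(d\xi):=(1-\phi)_+\delta_0(d\xi)+\frac{\sqrt{((\xi_+-\xi)(\xi-\xi_-))_+}}{2\pi\xi}\,d\xi,\qquad \nu(d\xi):=\frac\xi\phi\,\mu(d\xi).
\]
Let $G(u):=\int e^{-u\xi}\,\nu(d\xi)$. The limiting mean squared residual is the continuous solution of
\begin{equation}
m(t)=G(2\Sigma_t)+\int_0^t\eta(s)^2\,\big|G'(2\Sigma(s,t))\big|\,m(s)\,ds .
\label{eq:volterra}
\end{equation}

One example is described by a process in $\HH:=L^2(\mu)$. Let $A$ be multiplication by $\xi$, and let $P$ be the orthogonal projection onto the constant function $\one$. Let $N$ be a Poisson process of rate one, whose points represent the draws of the example. The operator $M(t,s)$ starts from $M(s,s)=I$ and solves $\partial_tM=-\eta(t)AM$ between points. At each point $\tau$ it is multiplied on the left by $I-\eta(\tau)P$. Define
\begin{equation}
V(t):=\|M(t,0)^*\one\|^2+\int_0^t\eta(s)^2m(s)\,\|A^{1/2}M(t,s)^*\one\|^2\,ds,
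\qquad Z_t:=|g|\sqrt{\frac{V(t)}{m(t)}},
\label{eq:V}
\end{equation}
where $g$ is a standard Gaussian variable independent of $N$.

\begin{theorem}
\label{thm:limit}
Under Assumption~\ref{asm:iso}, for each $t\ge0$ the law of $Z(\bw_{\lfloor tn\rfloor})$ converges in probability to the law of $Z_t$, both weakly and in all moments. Moreover, $V(t)\le1$ and $\EE V(t)=m(t)$. If $a=0$, then $m$ is log-convex.
\end{theorem}

A noise assumption has to hold throughout training, so the relevant tail is
\[
F(x):=\sup_{t\ge0}\PP(Z_t>x).
\]
In the next two theorems, constants may depend on $\phi$ and on the schedule.

\subsection{The Tail Index under a Constant Step Size}

For a constant step size $\eta$, the loss decays at the exponential rate
\begin{equation}
\gamma:=\max\Big\{u\in[0,2\eta\xi_-]:\ \eta^2\int\frac{\xi\,\nu(d\xi)}{2\eta\xi-u}\le1\Big\}.
\label{eq:gamma}
\end{equation}
This rate is positive, since the expression to be bounded equals $\eta/2$ at $u=0$.

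\begin{theorem}
\label{thm:constant}
Suppose Assumption~\ref{asm:iso} holds with a constant step size $\eta$.
\begin{enumerate}
\item[(i)] If $\phi>1$, then $F(x)\le\exp(-x^c)$ for all large $x$.
\item[(ii)] If $\phi<1$, there is $\alpha=\alpha(\eta,\phi)\in(2,2/\gamma]$ such that, as $x\to\infty$,
\[
F(x)=x^{-\alpha+o(1)}\qquad\text{and}\qquad\liminf_{t\to\infty}\PP(Z_t>x)=x^{-\alpha+o(1)}.
\]
\item[(iii)] For fixed $\phi<1$, $\alpha\asymp1/\eta$ as $\eta\to0$. For fixed $\eta$, $\alpha\to2$ as $\phi\to0$.
\end{enumerate}
\end{theorem}

The training loss tends to zero exponentially on both sides of the threshold, so fast convergence alone does not produce the power law. The cause is the atom of $\mu$ at zero. Its mass $1-\phi$ is the limiting squared distance from one feature vector to the span of the others.

\subsection{Learning-Rate Decay}
\label{sec:decay}

A decaying step size slows the fall of the loss, and an undrawn example then stands out more slowly. This produces the intermediate tail classes.

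\begin{theorem}
\label{thm:decay}
Suppose Assumption~\ref{asm:iso} holds with $a>0$.
\begin{enumerate}
\item[(i)] If $\phi>1$ or $a=1$, then $F(x)\le\exp(-x^c)$ for all large $x$.
\item[(ii)] If $\phi<1$ and $a<1$, then, for all large $x$,
\[
\exp\big(-C\log^{1/(1-a)}x\big)\le F(x)\le\exp\big(-c\log^{1/(1-a)}x\big).
\]
In particular, $\sup_t\|Z_t\|_{\Psi_\beta}$ is finite for $1<\beta<1/(1-a)$ and infinite for $\beta>1/(1-a)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:tails} collects the regimes. For decaying steps, the lower bound concerns the supremum over time, and the time that witnesses it grows with $x$.

\begin{table}[ht]
\caption{The tail $F(x)$ of the standardized noise in the isotropic model.}
\label{tab:tails}
\begin{center}
\begin{tabular}{lcc}
\toprule
Step size at epoch $t$ & $d<n$ & $d>n$\\
\midrule
constant & sub-Weibull & $x^{-\alpha+o(1)}$\\
$t^{-a}$, $0<a<1$ & sub-Weibull & $\exp(-\Theta(\log^{1/(1-a)}x))$\\
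$1/t$ & sub-Weibull & sub-Weibull\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

Training can determine the tail of the gradient noise. For overparameterized models with a nondegenerate Gram matrix, constant-step SGD spends most of its time at points where the noise has no light-tailed bound at the scale of its standard deviation. In the isotropic model, the aspect ratio and the schedule decide among sub-Weibull, $\beta$-heavy and polynomial tails.

The results use single examples drawn with replacement and the squared loss. The argument depends on long gaps between draws, so it does not apply to random reshuffling. The exact tails are obtained by first letting $n\to\infty$; Theorem~\ref{thm:universal} has no such restriction but gives only a lower bound. We have not treated $\phi=1$, and we characterize $\alpha$ through \eqref{eq:alpha} without finding a closed form.

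\clearpage
\appendix
\section*{Appendix}

Appendix~\ref{app:general} states the standard results we need. Appendix~\ref{app:universal} treats arbitrary data and is independent of the rest. Appendices~\ref{app:limit}--\ref{app:constant} treat the isotropic model.

\section{General Lemmas}
\label{app:general}

Write $\tN_t:=N_t-t$ for the compensated Poisson process.

\begin{lemma}[{\citealp[Theorem 4.1]{pinelis1994}; \citealp{burkholder1988}}]
Let $X_s$ be a bounded, adapted, left-continuous process in a separable Hilbert space, and let $p\ge2$. With an absolute constant $C$,
\begin{align}
\Big\|\int_0^tX_s\,d\tN_s\Big\|_p&\le C\sqrt p\Big(\int_0^t\|X_s\|_p^2\,ds\Big)^{1/2}+Cp\Big(\int_0^t\|X_s\|_p^p\,ds\Big)^{1/p},\label{eq:rosenthal}\\
\Big\|\int_0^tX_s\,d\tN_s\Big\|_p&\le p\,\Big\|\Big(\int_0^t\|X_s\|^2\,dN_s\Big)^{1/2}\Big\|_p .\label{eq:burkholder}
\end{align}
\end{lemma}

These are the cited martingale inequalities applied to Riemann sums. For \eqref{eq:rosenthal}, one also applies Minkowski's inequality to the conditional variance and bounds the largest increment by the $\ell_p$ norm of all increments.

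\begin{lemma}[Garsia--Neveu inequality; {\citealp[Chapter VI]{dm1982}}]
\label{lem:garsia}
Let $J$ be continuous, adapted and nondecreasing with $J_0=0$, and let $U\ge0$. Suppose that $\EE[J_\infty-J_\tau\mid\mathcal F_\tau]\le\EE[U\mid\mathcal F_\tau]$ for every stopping time $\tau$. Then $\|J_\infty\|_q\le q\|U\|_q$ for all $q\ge1$.
\end{lemma}

\begin{lemma}[\citealp{bai2010}]
\label{lem:mp}
Under Assumption~\ref{asm:iso}, the spectral distribution of $H:=\sum_i\bx_i\bx_i^\top$ converges to $\mu$, and $\|H\|\to\xi_+$, both in probability. If $D$ has bounded norm and is independent of $\bx_1$, then $\bx_1^\top D\bx_1-d^{-1}\tr D\to0$ in $L^2$.
\end{lemma}

The spherical case follows from the Gaussian case because the lengths of the Gaussian vectors concentrate uniformly.

\section{Proofs for Arbitrary Data}
\label{app:universal}

Constants in this appendix depend only on $\eta,\lambda,p$. Put $\gamma_0:=\eta(2-\eta)\lambda$, so that $2/p<\gamma_0<1$.

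Consider a linear model. Give each example an independent Poisson clock of rate one, and update with that example whenever its clock rings. The sequence of states is then SGD. Let $\theta$ be the difference between $\bw$ and its projection onto the set of interpolating points. Write $\theta=\sum_ib_i\bx_i$, so that $r=\Gamma b$. Since $\lambda I\preceq\Gamma\preceq nI$,
\begin{equation}
\|\theta\|^2=\inner{r}{b},\qquad\lambda\|b\|^2\le\|\theta\|^2\le n\|b\|^2,\qquad\|r\|^2\ge\lambda\|\theta\|^2 .
\label{eq:dual}
\end{equation}
A ring of clock $j$ multiplies $\theta$ by the invertible matrix $I-\eta\bx_j\bx_j^\top$. It changes only the coordinate $b_j$ of $b$, and it lowers $\|\theta\|^2$ by at least $\eta(2-\eta)r_j^2$. Hence, if $\|\theta_0\|=1$,
\begin{equation}
\eta\int_s^\infty\EE\|r(u)\|^2\,du\le\EE\|\theta_s\|^2\le e^{-\gamma_0s}.
\label{eq:contract}
\end{equation}

Let $I_u$ be the set of clocks that have not rung by time $u$. Let $\Pi_i$ be the projection onto the span of $\{\bx_j:j\ne i\}$, and put $\pi_i:=\|(I-\Pi_i)\bx_i\|^2\in[\lambda,1]$. The first lemma shows that undrawn examples approach their initial leave-one-out residuals $\pi_ib_i(0)$.

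\begin{lemma}
\label{lem:loo}
If $\|\theta_0\|=1$, then for all $s\ge0$,
\[
\int_s^{s+1}e^u\,\EE\sum_{i\in I_u}\big(r_i(u)-\pi_ib_i(0)\big)^2\,du\le Ce^{-\gamma_0s/2}.
\]
\end{lemma}

\begin{proof}
Let $\theta^i$ be the run that ignores clock $i$. It is independent of that clock, and $(I-\Pi_i)\theta^i$ is constant in time. Also $\inner{\bx_i}{(I-\Pi_i)\theta}=\pi_ib_i$. On $\{i\in I_u\}$ we therefore have $r_i(u)-\pi_ib_i(0)=\inner{\bx_i}{\Pi_i\theta^i_u}$. By independence, the integrand equals $\sum_i\EE\inner{\bx_i}{\Pi_i\theta^i_u}^2$.

Put $\Delta^i:=\Pi_i(\theta^i-\theta)$ and $D(u):=\sum_i\EE\|\Delta^i_u\|^2$. Since $\inner{\bx_i}{\Pi_i\theta}=r_i-\pi_ib_i$ and $\|b\|\le\|r\|/\lambda$, the integrand is at most $C\EE\|r(u)\|^2+2D(u)$.

A ring of $j\ne i$ multiplies $\Delta^i$ by $I-\eta\bx_j\bx_j^\top$. The vector $\Delta^i$ lies in the span of these features, whose Gram matrix is at least $\lambda I$. These rings thus contribute at most $-\gamma_0\|\Delta^i\|^2$ to the drift of $\|\Delta^i\|^2$. A ring of $i$ adds $\eta r_i\Pi_i\bx_i$ to $\Delta^i$, which raises $\|\Delta^i\|^2$ by at most $\frac{\gamma_0}2\|\Delta^i\|^2+Cr_i^2$. Summing over $i$ gives
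\[
D'(u)\le-\tfrac{\gamma_0}2D(u)+C\EE\|r(u)\|^2,\qquad D(0)=0 .
\]
By \eqref{eq:contract}, $\int_0^\infty e^{\gamma_0u/2}\EE\|r(u)\|^2du\le C$, so $D(u)\le Ce^{-\gamma_0u/2}$. A second use of \eqref{eq:contract} completes the proof.
\end{proof}

Fix $R\ge2$. Call a nonzero state \emph{$R$-flat} if $|r|_p\le R|r|_2$, and \emph{regular} if $\|r\|^2\le R\|\theta\|^2$. Both properties are invariant under scaling. Put $L:=\frac12(1-2/p)\log n$. We next show that flatness cannot persist.

\begin{lemma}
\label{lem:unstable}
From an $R$-flat regular state, the expected time spent in $R$-flat states during $[0,L]$ is at most $C(\log R+L/R)$.
\end{lemma}

\begin{proof}
Normalize $\|\theta_0\|=1$. Let $C_1\log R\le s\le L$, where $C_1\ge4$ is a large constant. Choose $u$ uniformly in $[s,s+1]$, independently of the clocks, and write $I=I_u$ and $q=e^{-u}$. Given $u$, each index lies in $I$ independently with probability $q$. Consider the inequalities
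\begin{gather}
\sum_{i\in I}r_i(0)b_i(0)\ge q/2,\label{eq:ev1}\\
|I|\le Rqn,\qquad\sum_{i\in I}r_i(0)^2\le R^2q,\qquad\|r(u)\|^2\le Re^{-\gamma_0s},\label{eq:ev2}\\
\sum_{i\in I}\big(r_i(u)-\pi_ib_i(0)\big)^2\le\frac{\lambda^2q}{16R^2}.\label{eq:ev3}
\end{gather}
Flatness and regularity give $\max_ir_i(0)^2\le R^3n^{2/p-1}$. By \eqref{eq:dual}, the sum in \eqref{eq:ev1} has conditional mean $q$ and conditional variance at most $qR^3n^{2/p-1}/\lambda$. So \eqref{eq:ev1} fails with probability at most $CR^3e^{s-2L}\le C/R$, where we used $R^4\le e^s\le e^L$. By Markov's inequality and \eqref{eq:contract}, \eqref{eq:ev2} fails with probability at most $C/R$. By Lemma~\ref{lem:loo}, \eqref{eq:ev3} fails with probability at most $CR^2e^{-\gamma_0s/2}\le C/R$.

Suppose that all these inequalities hold. The Cauchy--Schwarz inequality gives $\sum_{i\in I}b_i(0)^2\ge q/(4R^2)$. Using $\pi_i\ge\lambda$, then \eqref{eq:ev3}, and then H\"older's inequality, we get
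\[
\frac{\lambda^2q}{16R^2}\le\sum_{i\in I}r_i(u)^2\le n\,(Rq)^{1-2/p}\,|r(u)|_p^2 .
\]
Together with the last part of \eqref{eq:ev2}, this yields
\[
\frac{|r(u)|_p^2}{|r(u)|_2^2}\ge cR^{-4}e^{(\gamma_0-2/p)s}>R^2
\]
if $C_1$ is large. The expected flat time in $[s,s+1]$ is therefore at most $C/R$. We sum over $s$ in unit steps, and bound the flat time in $[0,C_1\log R]$ by its length.
\end{proof}

\begin{lemma}
\label{lem:regular}
From any nonzero state, the expected time spent in irregular states during $[0,h]$ is at most $2h^2+C\log(n)/R$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $\|\theta\|^2<\lambda\|\theta_0\|^2/(2n)$. The coordinates outside $I_h$ carry an expected fraction at most $h$ of $\|b(0)\|^2$. With probability at least $1-2h$ they carry at most half of it. In that case $\|b(u)\|^2\ge\|b(0)\|^2/2$ for all $u\le h$, and \eqref{eq:dual} gives $\tau>h$. The time after $\tau$ thus contributes at most $2h^2$.

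A ring of $j$ lowers $\log\|\theta\|^2$ by at least $\eta r_j^2/\|\theta\|^2$ and by at most $-2\log(1-\eta)$. Optional stopping gives
\[
\eta\,\EE\int_0^{\tau\wedge h}\frac{\|r(u)\|^2}{\|\theta_u\|^2}\,du\le\log(2n/\lambda)-2\log(1-\eta).
\]
The integrand exceeds $R$ in irregular states, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
First let $R\ge\max\{2,\log^3n\}$. In a window of length $L$, apply Lemma~\ref{lem:unstable} at the first time that the state is both flat and regular. By the strong Markov property, such states occupy an expected fraction at most $C\log R/\log n$ of the window. By Lemma~\ref{lem:regular}, irregular states occupy an expected fraction at most $C/\log n$ of any window of length $1/\log n$. The expected flat time in $[0,2T/n]$ is therefore at most $C(T/n)\log R/\log n$.

The holding times have mean $1/n$ and are independent of the sequence of states. If $\tau_T$ is the time of the $T$th ring, then $n\tau_T$ has mean and variance $T$. Hence $\EE(n\tau_T-2T)_+\le\EE(n\tau_T-T)^2/(4T)=1/4$. It follows that
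\begin{equation}
\frac1T\sum_{k<T}\PP\big(r(\bw_k)\text{ is $R$-flat}\big)\le C\frac{\log R}{\log n}+\frac1{4T}\le C'\frac{\log R}{\log n}.
\label{eq:flat}
\end{equation}

It remains to pass from residuals to noise. For any model, suppose that $\Gamma(\bw)\in\cG_\lambda$ and $r\ne0$. The gradients $r_j\nabla f_j$ are then not all equal, and
\[
0<\sigma\le|r|_2,\qquad\|\nabla\cL_S\|\le|r|_2,\qquad\sigma\kappa_p\ge\sqrt\lambda\,|r|_p-|r|_2 .
\]
For $R\ge1$, the inequality $\kappa_p\le R$ thus implies that $r$ is $R'$-flat with $R':=2R/\sqrt\lambda$. Applying \eqref{eq:flat} with $R'$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
Let $E_j$ be the $j$th coordinate projection in $\RR^n$. In a linear model, step $k$ multiplies $r$ by $I-\eta\Gamma E_{j_k}$, so \eqref{eq:flat} is a statement about this recursion for any $\Gamma\in\cG_\lambda$.

Divide the nonlinear run into blocks of $\lceil n\log n\rceil$ steps. If a block starts at $\bw$ with $\Gamma(\bw)\in\cG_\lambda$ and $r(\bw)\ne0$, run the linear recursion from $r(\bw)$ with the frozen matrix $\Gamma(\bw)$ and the same indices. Record the fraction of its states that are $2R'$-flat. For other blocks record zero. By \eqref{eq:flat} and the strong law for bounded martingale differences, the averages of these records have upper limit at most $C\log R/\log n$ almost surely.

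The true residual is multiplied at step $k$ by $I-\eta\Gamma^{(k)}E_{j_k}$, where
\[
\Gamma^{(k)}_{ij}:=\int_0^1\big\langle\nabla f_i(\bw_k+s(\bw_{k+1}-\bw_k)),\nabla f_j(\bw_k)\big\rangle\,ds .
\]
On the event in the statement, $\Gamma^{(k)}$ and $\Gamma(\bw_k)$ have the same limit. The matrices $I-\eta\Gamma E_j$ with $\Gamma\in\cG_\lambda$ form a compact set and have determinant at least $1-\eta$, so their inverses are uniformly bounded. Since the block length is fixed, the relative error between the true and frozen residuals tends to zero. In all late blocks, an $R'$-flat true residual therefore has a $2R'$-flat frozen counterpart. The last paragraph of the preceding proof gives the claim.
\end{proof}

\section{Proof of the Limit Law}
\label{app:limit}

Put $B:=A+P$. In the Hilbert space $\HH\oplus L^2(\RR_+;\HH)$ define
\[
Y(t):=\Big(M(t,0)^*\one,\ \ s\mapsto\eta(s)\sqrt{m(s)}\,A^{1/2}M(t,s)^*\one\Big),
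\]
where the second component is zero for $s\ge t$. Thus $V(t)=\|Y(t)\|^2$. Let $Y^\circ(t)$ be the value of $Y(t)$ when $N$ has no points.

\begin{lemma}
\label{lem:spectral}
The spectral measure of $B$ at $\one$ is $\nu$, and $B\succeq\xi_-I$. The spectral measure of $H$ at $\bx_1$ converges weakly in probability to $\nu$.
\end{lemma}

\begin{proof}
For nonreal $z$ let $s(z):=\inner{\one}{(A-z)^{-1}\one}$. The Sherman--Morrison formula and Lemma~\ref{lem:mp}, applied to $H-\bx_1\bx_1^\top$, give
\[
\bx_1^\top(H-z)^{-1}\bx_1\to\frac{s(z)}{1+s(z)}=\inner{\one}{(B-z)^{-1}\one}.
\]
The average of the left side over the examples is $n^{-1}\tr H(H-z)^{-1}$, which tends to $\int(\xi-z)^{-1}\nu(d\xi)$. By exchangeability the two limits agree. Finally, $\one$ is cyclic for $A$, hence for $B$, so the spectrum of $B$ is the support of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
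Limits below are in probability, and we may assume that $\|H\|\le\xi_++1$.

\emph{Traces of products.} Let $U(l,k)$ be the product of the matrices $I-\eta_i\bx_{j_i}\bx_{j_i}^\top$ over $k\le i<l$, with later factors on the left. We claim that if $k/n\to s$ and $l/n\to u$ with $k\le l$, then
\begin{equation}
\frac1d\tr U(l,k)\to\inner{\one}{e^{-\Sigma(s,u)A}\one},\qquad\frac1d\tr U(l,0)U(k,0)^\top\to\inner{Y^\circ(u)}{Y^\circ(s)}.
\label{eq:traces}
\end{equation}
Changing one index changes either product by a matrix of rank at most $4$ and norm at most $2$. By the Efron--Stein inequality, both normalized traces have variance $O(n/d^2)$ given the data. It suffices to compute their conditional means.

The conditional mean of $U(l,k)$ is $\prod_i(I-\eta_iH/n)=e^{-\Sigma(s,u)H}+o(1)$, which gives the first limit. Let $Q_k$ be the conditional mean of $U(k,0)U(k,0)^\top$. Put $q_{ik}:=\bx_i^\top Q_k\bx_i\in[0,1]$ and $m_k:=n^{-1}\sum_iq_{ik}=n^{-1}\tr HQ_k$. In operator norm,
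\[
Q_{k+1}=e^{-\eta_kH/n}Q_ke^{-\eta_kH/n}+\frac{\eta_k^2}n\sum_iq_{ik}\bx_i\bx_i^\top+O(n^{-2}).
\]
Fix a continuous function $f$. By Lemma~\ref{lem:spectral} and exchangeability, $\bx_i^\top f(H)e^{-zH}\bx_i$ may be replaced by $\int fe^{-z\xi}d\nu$. The supremum of the error over bounded $z\ge0$, averaged over $i$, tends to zero. Unrolling the recursion therefore gives, uniformly for bounded $k/n$,
\[
\frac1d\tr f(H)Q_k=\int fe^{-2\xi\Sigma_{k/n}}\,d\mu+\frac1n\sum_{i<k}\eta_i^2m_i\int\xi fe^{-2\xi\Sigma(i/n,k/n)}\,d\mu+o(1).
\]
With $f(\xi)=\xi/\phi$ this is a discretization of \eqref{eq:volterra}. Gr\"onwall's inequality gives $m_k-m(k/n)\to0$ uniformly on bounded horizons. The choice $f(\xi)=e^{-\xi\Sigma(s,u)}$ then gives the second limit in \eqref{eq:traces}.

\emph{One example.} Let $D:=U(\lfloor tn\rfloor,0)$. Condition on the steps $k_1<\dots<k_J$ in this product at which example $1$ is drawn. Put $k_{J+1}:=\lfloor tn\rfloor$, and suppose that $J$ is fixed and $k_l/n\to\tau_l$. Let $U'$ denote the products with these $J$ factors removed. They are independent of $\bx_1$. They also satisfy \eqref{eq:traces}, since deleting one example and $J$ steps does not affect its proof. Expanding the removed factors gives
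\[
\bx_1^\top D=\sum_{l=1}^{J+1}c_l\,\bx_1^\top U'(k_l,0),\qquad c_{J+1}=1,\qquad c_l=-\eta_{k_l}\sum_{l'>l}c_{l'}\,\bx_1^\top U'(k_{l'},k_l)\bx_1 .
\]
By Lemma~\ref{lem:mp} and \eqref{eq:traces}, each $c_l$ has a limit $\bar c_l$, and $\|D^\top\bx_1\|^2\to\|\sum_l\bar c_lY^\circ(\tau_l)\|^2$. Expanding the factors $I-\eta(\tau_l)P$ in the same way shows that $\sum_l\bar c_lY^\circ(\tau_l)=Y(t)$ when the points of $N$ are $\tau_1,\dots,\tau_J$. The limit is therefore $V(t)$. In particular $V(t)\le1$, and for each $J$ it is continuous in the points.

The rescaled draw times of two examples converge to independent Poisson processes. By a second-moment argument, the empirical distribution of $(\|D^\top\bx_i\|^2)_i$ converges to the law of $V(t)$. The mean of this empirical distribution has conditional expectation $m_{\lfloor tn\rfloor}$, so $\EE V(t)=m(t)$.

\emph{The noise.} Given the features and indices, the residuals $r_i=-\bx_i^\top D\bw^\star$ form a centered Gaussian vector. Its variances are $\|D^\top\bx_i\|^2\le1$, and its covariance has norm at most $\|H\|$. By the Gaussian Poincar\'e inequality, $n^{-1}\sum_if(r_i)$ has conditional variance $O(1/n)$ for Lipschitz $f$. The empirical law of the residuals thus converges to the law of $g\sqrt{V(t)}$. The bound on the variances gives convergence of all moments. Finally, $\|\epsilon\|$ differs from $|r_j|$ by at most $\|\nabla\cL_S\|\le(\|H\|/n)^{1/2}|r|_2\to0$.

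\emph{Log-convexity.} For a constant step size, $Q_k=\mathcal T^kI$, where
\[
\mathcal TQ:=\frac1n\sum_i(I-\eta\bx_i\bx_i^\top)\,Q\,(I-\eta\bx_i\bx_i^\top).
\]
This map is self-adjoint for the trace inner product and has spectrum in $[0,1]$. Since $I-\mathcal TI=\eta(2-\eta)H/n$, we have $\eta(2-\eta)m_k=\inner{I}{(1-\mathcal T)\mathcal T^kI}$. So $m_k$ is a positive mixture of geometric sequences. It is log-convex, and so is its limit.
\end{proof}

\section{Proofs for Decaying Step Sizes}
\label{app:decay}

Put $\omega(u):=(1+u)^{-3/4}$. The density of $\nu$ vanishes like a square root at $\xi_->0$. With constants depending only on $\phi$,
\begin{equation}
G(u)\asymp|G'(u)|\asymp\omega(u)^2e^{-\xi_-u},\qquad\omega(u+u')\ge\omega(u)\omega(u'),\qquad\omega^2*\omega^2\lesssim\omega^2,
\label{eq:edge}
\end{equation}
where $*$ is convolution on $\RR_+$. Since $dM=-\eta BM\,dt-\eta PM\,d\tN$, variation of constants gives
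\begin{equation}
M(t,s)=e^{-\Sigma(s,t)B}-\int_s^t\eta(u)\,e^{-\Sigma(u,t)B}PM(u-,s)\,d\tN_u .
\label{eq:duhamel}
\end{equation}
The following lemma says that the $p$th moment stops growing once the step size is of order $1/p$. For $p\ge2$ write $\zeta_p(t):=\|Y(t)\|_p/\sqrt{m(t)}$, so that $\|Z_t\|_p\le\sqrt p\,\zeta_p(t)$.

\begin{lemma}
\label{lem:small}
If $a>0$, then $m(t)\asymp G(2\Sigma_t)$, and there are constants $C,C'$, independent of $p$, such that
\[
\sup_t\zeta_p(t)\le Cp\sup_{t\le C'p^{1/a}}\zeta_p(t).
\]
If $a=0$, there is $c=c(\phi)>0$ such that $\sup_t\zeta_p(t)\le2$ whenever $\eta\le c/p$.
\end{lemma}

\begin{proof}
Let $\hat m(t):=m(t)/G(2\Sigma_t)\ge1$. Equations \eqref{eq:volterra} and \eqref{eq:edge} give
\[
\hat m(t)\le1+C(\phi)\sup_{s\le t}\eta(s)\hat m(s).
\]
Since $\hat m$ is locally bounded, it is bounded if $\eta(t)\to0$. It is at most $2$ for a constant step size $\eta\le1/(2C(\phi))$. In either case, \eqref{eq:edge} implies
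\begin{equation}
G(\Sigma(s,t))\sqrt{m(s)/m(t)}\le C\,\omega(\Sigma(s,t)),
\label{eq:kernel}
\end{equation}
where $C$ depends only on $\phi$ in the constant-step case.

Apply the adjoint of \eqref{eq:duhamel} to $\one$. By Lemma~\ref{lem:spectral},
\[
Y(t)=\EE Y(t)-\int_0^t\eta(s)\,G(\Sigma(s,t))\,Y(s-)\,d\tN_s ,
\]
and $\|\EE Y(t)\|^2\le\EE V(t)=m(t)$. For $q\ge2$ we have $\int_0^t\eta(s)\omega(\Sigma(s,t))^q\,ds\le2$. Hence \eqref{eq:rosenthal} and \eqref{eq:kernel} yield
\[
\zeta_p(t)\le1+C\sup_{s\le t}\Big(\sqrt{p\eta(s)}+p\,\eta(s)^{1-1/p}\Big)\zeta_p(s).
\]
The bracket is always at most $2p$. It is at most $3\sqrt c$ when $\eta(s)\le c/p$ and $c\le1$. Choose $c$ with $3C\sqrt c\le1/2$. On each finite horizon, the times with $\eta(s)\le c/p$ can then be absorbed into the left side. For $a>0$, the remaining times satisfy $s\le C'p^{1/a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
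If $\phi>1$, then $A\succeq\xi_-I$ and $\|M(t,s)\|\le e^{-\xi_-\Sigma(s,t)}$. Inserting this and $m(s)\lesssim\omega(\Sigma_s)^2e^{-2\xi_-\Sigma_s}$ into \eqref{eq:V} gives $V(t)\lesssim e^{-2\xi_-\Sigma_t}$. Thus $\zeta_p(t)\lesssim(1+t)^{3/4}$. For any $\phi$, the bounds $V\le1$ and $m(t)\ge e^{-2\xi_+\Sigma_t}$ give $\zeta_p(t)\le e^{\xi_+\Sigma_t}$. This is polynomial in $t$ when $a=1$. In both cases of part (i), Lemma~\ref{lem:small} gives $\sup_t\|Z_t\|_p\le p^C$ for all $p\ge2$. Markov's inequality with $p=(x/e)^{1/C}$ proves (i).

Now let $\phi<1$ and $a<1$, so that $\Sigma_t\asymp t^{1-a}$ for $t\ge1$. The same lemma gives $\sup_t\|Z_t\|_p\le\exp(Cp^{1/a-1})$. Hence
\[
F(x)\le\exp\big(Cp^{1/a}-p\log x\big),
\]
and $p=(\log x/(2C))^{a/(1-a)}$ gives the upper bound.

For the lower bound, $N$ has no point in $[0,t]$ with probability $e^{-t}$. On this event, $V(t)\ge\|e^{-\Sigma_tA}\one\|^2\ge\mu(\{0\})=1-\phi$. Since $m(t)\lesssim e^{-2\xi_-\Sigma_t}$,
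\[
\PP\big(Z_t>ce^{\xi_-\Sigma_t}\big)\ge\PP(|g|>1)\,e^{-t}.
\]
Take $t=C\log^{1/(1-a)}x$.

If $\beta<1/(1-a)$, integrating the upper bound gives $\sup_t\EE\Psi_\beta(Z_t)<\infty$. Convexity of $\Psi_\beta$ then bounds the norms. Conversely, a uniform bound $K$ on the norms implies $F(x)\le2\exp(-\log^\beta(1+x/K))$. This contradicts the lower bound if $\beta>1/(1-a)$.
\end{proof}

\section{Proofs for a Constant Step Size}
\label{app:constant}

Constants in this appendix depend on $\eta$ and $\phi$, and not on $p$ unless indicated. We remove the exponential decay by setting
\[
\tm(t):=e^{\gamma t}m(t),\qquad\tM_t:=e^{\gamma t/2}M(t,0),\qquad\tA:=\eta A-\gamma/2,\qquad\tB:=\eta B-\gamma/2\succeq0 .
\]
Let $v_t:=\tM_t\one$, $\rho_t:=\inner{\one}{v_t}$ and $\bar v_t:=e^{-t\tB}\one$. The Markov process $v$ follows $\dot v=-\tA v$ and jumps to $v-\eta\rho\one$ at the points of $N$. By \eqref{eq:duhamel} and \eqref{eq:edge},
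\begin{equation}
v_t=\bar v_t-\eta\int_0^t\bar v_{t-s}\,\rho_{s-}\,d\tN_s,\qquad\|\bar v_t\|\lesssim\omega(t),\qquad0\le\inner{\one}{\bar v_t}\lesssim\omega(t)^2 .
\label{eq:v}
\end{equation}
Reversing $N$ on $[0,t]$ shows that $\tM_t^*$ and $\tM_t$ have the same law. It also gives the identity in law
\begin{equation}
\frac{V(t)}{m(t)}\overset{d}=\frac1{\tm(t)}\Big(\|v_t\|^2+\eta^2\int_0^t\tm(t-s)\,\|A^{1/2}v_s\|^2\,ds\Big).
\label{eq:reverse}
\end{equation}

We first reduce moment bounds for $Z_t$ to moment bounds for $v_t$. We then define $\alpha$ through a lower bound on the tail, and prove that $v_t$ has all moments below $\alpha$.

\begin{lemma}
\label{lem:m}
The function $\tm$ is nonincreasing, and $\omega^2+\omega^2*\tm\lesssim\tm$.
\end{lemma}

\begin{proof}
For $u<\gamma$, multiply \eqref{eq:volterra} by $e^{ut}$. By \eqref{eq:gamma}, the result is a renewal equation with bounded forcing term and a kernel of mass less than one. So $e^{ut}m(t)$ is bounded. A bounded log-convex function on $\RR_+$ is nonincreasing, and we let $u\uparrow\gamma$.

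Now multiply \eqref{eq:volterra} by $e^{\gamma t}$. If $\gamma=2\eta\xi_-$, the forcing term and the kernel are both comparable to $\omega^2$, so the equation itself gives the second claim. Otherwise the kernel is a probability density, and both it and the forcing term decrease exponentially. By the key renewal theorem $\tm$ has a positive limit, and the claim follows because $\omega^2$ is integrable.
\end{proof}

For $h\in\HH$ put $Q(h):=\int_0^\infty\inner{\bar v_t}{h}^2dt$. By \eqref{eq:v}, $Q(h)\lesssim\|h\|^2$.

\begin{lemma}
\label{lem:second}
We have $\vartheta:=\eta^2Q(\one)<1$, and
\[
\EE\int_0^\infty\inner{\one}{\tM_th}^2\,dt=\frac{Q(h)}{1-\vartheta}\qquad\text{for all }h\in\HH .
\]
Moreover, $\|v_t\|_2\to0$, and $\sup_t\|v_t\|_{p_0}<\infty$ for some $p_0>2$.
\end{lemma}

\begin{proof}
We have $\inner{\one}{\bar v_t}^2=\inner{\bar v_t}{B\bar v_t}-\inner{\bar v_t}{A\bar v_t}$. The subtracted term is nonnegative, and it is positive near $t=0$. Therefore
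\[
\vartheta<\eta^2\int\frac{\xi\,\nu(d\xi)}{2\eta\xi-\gamma}\le1 .
\]
By \eqref{eq:duhamel} and the It\^o isometry, $z(t):=\EE\inner{\one}{\tM_th}^2$ satisfies
\[
z(t)=\inner{\bar v_t}{h}^2+\eta^2\int_0^t\inner{\one}{\bar v_{t-s}}^2z(s)\,ds .
\]
Integration over finite intervals shows that $z$ is integrable, and integration over $\RR_+$ gives the identity. Likewise, $\EE\|v_t\|^2=\|\bar v_t\|^2+\eta^2\int_0^t\|\bar v_{t-s}\|^2\EE\rho_s^2\,ds$, which tends to zero by dominated convergence.

Since $\tA=\tB-\eta P$, between jumps we have
\begin{equation}
\frac d{dt}\|v_t\|^2\le2\rho_t^2,
\label{eq:energy}
\end{equation}
and jumps do not increase the norm. By the identity just proved and the Markov property, $Q(v_t)/(1-\vartheta)$ has drift $-\rho_t^2$. So the quadratic form $\Phi(h):=\|h\|^2+3Q(h)/(1-\vartheta)\asymp\|h\|^2$ has drift at most $-\rho_t^2$ along $v$.

A jump changes $\Phi$ by $O(|\rho|\|v\|)$, and it lowers $\|v\|$ by at most the factor $1-\eta$. By Taylor's formula, for $0<\varepsilon\le1$ the drift of $\Phi^{1+\varepsilon}$ is at most $(-1+C\varepsilon)\Phi^\varepsilon\rho^2$. This is nonpositive for small $\varepsilon$, and we take $p_0=2+2\varepsilon$.
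\end{proof}

\begin{lemma}
\label{lem:bootstrap}
Let $p\ge2$ and $\psi(t):=\|v_t\|_p$. Suppose that $b:=p\sup_t\psi(t)$ is finite, and that $\sup_{t\ge L}\psi(t)\le cb^{-8}$ for some $L\ge1$, where $c$ is a small constant. Then $\sup_t\|Z_t\|_p\le C\sqrt p\,b^2L$.

In particular, if $\sup_t\|v_t\|_{p'}<\infty$ and $2\le p<p'$, then $\sup_t\|Z_t\|_p<\infty$.
\end{lemma}

\begin{proof}
Put $\varepsilon:=cb^{-8}$ and $k(u):=\|\tM_L\bar v_u\|_p$. We bound $k$ in two ways. First, $v_{u+L}=M'v_u$, where $M'$ is a copy of $\tM_L$ independent of $v_u$. Since $\EE v_u=\bar v_u$, Jensen's inequality gives $k(u)\le\psi(u+L)\le\varepsilon$. Second, the adjoint of \eqref{eq:duhamel} gives
\[
\tM_L^*\bar v_u=\bar v_{L+u}-\eta\int_0^L\inner{\one}{\bar v_{L-s+u}}\,\tM_{s-}^*\one\,d\tN_s .
\]
By time reversal, $\|\tM_s^*\one\|_p=\psi(s)$ and $\|\tM_L^*\bar v_u\|_p=k(u)$. Also $(\int_u^\infty\omega^{2q})^{1/q}\le\sqrt2\,\omega(u)$ for $q\ge2$. So \eqref{eq:rosenthal} and \eqref{eq:v} give $k(u)\le Cb\,\omega(u)$.

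Now multiply \eqref{eq:v} by the propagator from $t$ to $t+L$. It is independent of $N$ on $[0,t]$, so we may include it in the initial $\sigma$-algebra when applying \eqref{eq:rosenthal}. Using $\|\rho_s\|_p\le\psi(s)$, we get
\begin{equation}
\psi(t+L)\le k(t)+Cp\sum_{q\in\{2,p\}}\Big(\int_0^tk(t-s)^q\psi(s)^q\,ds\Big)^{1/q}.
\label{eq:boot}
\end{equation}
Fix a horizon $T$ and let $\Lambda:=\sup_{s\le T}\psi(s)/\omega(s)\in[1,\infty)$. Suppose that $L\le t\le T-L$. The function $\omega^{3/4}$ has bounded $L^q$ norm for $q\ge2$. We split the integral in \eqref{eq:boot} at $t/2$.

For $s\ge t/2$, use $\psi(s)\le2\Lambda\omega(t)$ and $k\le Cb\,\varepsilon^{1/4}\omega^{3/4}$. For $s\le t/2$, use $k(t-s)\le Cb\,\omega(t)$. In that range, also use $\psi(s)\le b/p$ if $s\le L$, and $\psi(s)\le\varepsilon^{1/4}\Lambda\omega(s)^{3/4}$ if $s\ge L$. Since $p\le b$ and $\omega(t)\le2\omega(t+L)$, the result is
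\[
\frac{\psi(t+L)}{\omega(t+L)}\le Cb^2\big(L+\varepsilon^{1/4}\Lambda\big).
\]
On $[0,2L]$ we have $\psi/\omega\le CbL$ directly. For small $c$ it follows that $\Lambda\le Cb^2L$, uniformly in $T$. Minkowski's inequality in \eqref{eq:reverse} and Lemma~\ref{lem:m} give $\|V(t)/m(t)\|_{p/2}\le Cb^4L^2$. This proves the first claim.

For the second claim, interpolation between $L^2$ and $L^{p'}$, together with Lemma~\ref{lem:second}, shows that $\psi(t)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(i)]
For $\phi>1$ we have $\tA\succeq0$, so $\|v_t\|$ is nonincreasing along every path. Each jump lowers $\|v\|^2$ by $\eta(2-\eta)\rho^2$, whence $\int_0^\infty\rho_{s-}^2\,dN_s\le1/\eta$.

Regard \eqref{eq:v} as an identity between functions of $t$ in $L^2([0,T];\HH)$. The integrand at time $s$ then has norm at most $C|\rho_{s-}|$. By monotonicity and \eqref{eq:burkholder},
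\[
\sqrt T\,\|v_T\|_p\le\Big\|\Big(\int_0^T\|v_t\|^2dt\Big)^{1/2}\Big\|_p\le Cp .
\]
Lemma~\ref{lem:bootstrap} applies with $b=p$ and $L=Cp^{18}$. Thus $\sup_t\|Z_t\|_p\le p^C$ for all $p\ge2$, and Markov's inequality gives the claim.
\end{proof}

From now on $\phi<1$. Define the random seminorm
\[
W(h):=\eta\Big(\int_0^\infty\|A^{1/2}\tM_sh\|^2\,ds\Big)^{1/2}\in[0,\infty].
\]
Put $W:=W(\one)>0$ and
\begin{equation}
\alpha:=\limsup_{z\to\infty}\frac{-\log\PP(W>z)}{\log z}.
\label{eq:alpha}
\end{equation}
Because $\tm$ is nonincreasing, \eqref{eq:reverse} gives
\begin{equation}
F(x)\ge\liminf_{t\to\infty}\PP(Z_t>x)\ge\PP(|g|>1)\,\PP(W>x).
\label{eq:lower}
\end{equation}
For the matching upper bound, we measure a state by the median size of the residual it would produce during one epoch without a draw:
\[
\chi(h):=\max\Big\{x\ge0:\ \mathrm{Leb}\big\{u\in[0,1]:|\inner{\one}{e^{-u\tA}h}|\ge x\big\}\ge\tfrac12\Big\}.
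\]
The function $\chi$ is absolutely homogeneous and $e^{\gamma/2}$-Lipschitz. Let $\chi^*:=\sup_t\chi(v_t)$.

\begin{lemma}
\label{lem:restart}
We have $\alpha\le2/\gamma$, and $\PP(\chi^*>x)\le9\,(\eta x/2)^{-\alpha}$ for every $x>2/\eta$.
\end{lemma}

\begin{proof}
Fix $h$ with $\chi(h)>0$ and $z>0$. Let $E\subset[0,1]$ be the set on which $|\inner{\one}{e^{-u\tA}h}|\ge\chi(h)$. Its measure is at least $1/2$. Let $\mathcal A$ be the set of point configurations for which $W(h)>\eta\chi(h)z/2$.

Take $u\in E$, and suppose that $N$ has no point in $[0,u]$. Adding a point at $u$ changes the later trajectory by $-\eta\inner{\one}{e^{-u\tA}h}$ times a trajectory started from $\one$ at time $u$. That trajectory is independent of $N$ on $[0,u]$. If its seminorm exceeds $z$, the triangle inequality shows that $N\in\mathcal A$ or $N+\delta_u\in\mathcal A$. Thus
\[
e^{-1}\PP(W>z)\le\PP(N\in\mathcal A)+\PP(N_u=0,\ N+\delta_u\in\mathcal A).
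\]
The integral of the last term over $u\in E$ is the probability that $N\in\mathcal A$ and that its first point lies in $E$. Averaging over $E$ gives $e^{-1}\PP(W>z)\le3\PP(N\in\mathcal A)$.

Apply this at the stopping time $\inf\{t:\chi(v_t)>x\}$. By right continuity and the strong Markov property,
\[
\PP(W>\eta xz/2)\ge\tfrac19\,\PP(\chi^*>x)\,\PP(W>z).
\]
For $x>2/\eta$, iterate this inequality from a value $z$ with $\PP(W>z)>0$. By \eqref{eq:alpha},
\[
\alpha\le\frac{\log(9/\PP(\chi^*>x))}{\log(\eta x/2)} .
\]
If $N_t=0$, the atom of $\mu$ gives $\chi(v_t)\ge(1-\phi)e^{\gamma t/2}$. Hence $\PP(\chi^*>x)\ge cx^{-2/\gamma}$ for $x\ge1$. Both claims follow, the first by letting $x\to\infty$.
\end{proof}

The last lemma shows that $\chi^*$ controls the norm of the whole state.

\begin{lemma}
\label{lem:local}
If $p\ge2$ and $\|\chi^*\|_p<\infty$, then $\sup_t\|v_t\|_p<\infty$.
\end{lemma}

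\begin{proof}
We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}
Q(h)\le\varepsilon\|h\|^2+C_\varepsilon\chi(h)^2\qquad\text{for all }h\in\HH .
\label{eq:compact}
\end{equation}
Otherwise there are unit vectors $h_j$ with $Q(h_j)\ge\varepsilon$ and $\chi(h_j)\to0$. Pass to a subsequence with weak limit $h$. Dominated convergence gives $Q(h)\ge\varepsilon$. The functions $u\mapsto\inner{\one}{e^{-u\tA}h_j}$ are equicontinuous, so they converge uniformly on $[0,1]$, and $\chi(h)=0$. The entire function $u\mapsto\inner{\one}{e^{-u\tA}h}$ then vanishes on a set of positive measure, hence identically. Thus $h$ is orthogonal to all polynomials in $L^2(\mu)$. This forces $h=0$, a contradiction.

Fix $T$ and put $J_t:=\int_0^{t\wedge T}\rho_s^2\,ds$, which is bounded. By \eqref{eq:energy}, $\sup_{t\le T}\|v_t\|^2\le1+2J_T$. By Lemma~\ref{lem:second} and the strong Markov property, Lemma~\ref{lem:garsia} applies with $U=\sup_{t\le T}Q(v_t)/(1-\vartheta)$. Using \eqref{eq:compact}, we obtain
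\[
\|J_T\|_{p/2}\le Cp\Big(\varepsilon\big(1+2\|J_T\|_{p/2}\big)+C_\varepsilon\|\chi^*\|_p^2\Big).
\]
Choosing $\varepsilon=1/(4Cp)$ bounds $\|J_T\|_{p/2}$ uniformly in $T$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(ii) and (iii)]
By Lemma~\ref{lem:restart}, $\alpha\le2/\gamma$. By \eqref{eq:alpha} and \eqref{eq:lower}, both tails in (ii) are at least $x^{-\alpha-o(1)}$. In particular, $\sup_t\|Z_t\|_p<\infty$ implies $\alpha\ge p$. Lemmas~\ref{lem:second} and~\ref{lem:bootstrap} provide such a $p>2$, so $\alpha>2$.

Let $2\le p<p'<\alpha$. Lemma~\ref{lem:restart} gives $\|\chi^*\|_{p'}<\infty$. Lemmas~\ref{lem:local} and~\ref{lem:bootstrap} then give $\sup_t\|Z_t\|_p<\infty$, so $F(x)\le C_px^{-p}$. Letting $p\uparrow\alpha$ proves (ii).

Fix $\phi<1$. The integral $\int\xi(\xi-\xi_-)^{-1}\nu(d\xi)$ is finite, so $\gamma=2\eta\xi_-$ for small $\eta$. Then $\alpha\le1/(\eta\xi_-)$. Lemma~\ref{lem:small} with $p=c/\eta$ gives $\alpha\ge c/\eta$.

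Finally, fix $\eta$ and let $\phi\to0$. The support of $\nu$ shrinks to $\{1\}$, so \eqref{eq:gamma} gives $\gamma\to\eta(2-\eta)$. Also $\|A\one\|^2=\phi(1+\phi)\to0$, and $\|e^{-uA}\one-\one\|\le u\|A\one\|$. Use the same process $N$ for all $\phi$, and put
\[
X_t:=e^{\eta(2-\eta)t}(1-\eta)^{2N_t}.
\]
Then $\|v_t-X_t^{1/2}\one\|\to0$ for every $t$, almost surely. Since $\chi(\one)\ge1-\phi$, it follows that $\liminf_{\phi\to0}\chi^*\ge\sup_tX_t^{1/2}$.

The process $X$ is a positive martingale with $X_0=1$. It has no upward jumps and tends to zero. Optional stopping gives $\PP(\sup_tX_t>x^2)=x^{-2}$ for $x\ge1$. By Fatou's lemma and Lemma~\ref{lem:restart}, for every $x>2/\eta$,
\[
\limsup_{\phi\to0}\alpha\le\frac{\log(9x^2)}{\log(\eta x/2)} .
\]
The right side tends to $2$ as $x\to\infty$. Since $\alpha>2$, this proves (iii).
\end{proof}

\end{document}
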